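# When Is Bayesian Online Changepoint Detection Robust? A Critical Learning Rate and Sharp Rates of Spurious Changepoints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalised Bayesian changepoint detectors are usually justified by the robustness of their parameter posterior. This paper studies the posterior over segmentations itself, under misspecification and on unbounded streams. Placing a robust posterior inside a likelihood predictive, as $\mathcal D_m$-BOCD does, produces spurious changepoints at a rate of order $1/\log^2(1/h)$ for hazard $h$, whatever the learning rate. If one loss is used both to learn and to score, there is instead a critical learning rate. With $p$ parameters, it equals $p/2$ times the constant in the central condition of learning theory. Below it, the most probable segmentation is consistent for a small fixed hazard. Above it, every hazard yields spurious changepoints, and we determine the exact exponent of their rate. At a doubly critical point we obtain an essential singularity with its exact constant.

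## 1. Introduction

A changepoint (CP) is a time at which the law of a data stream changes. Bayesian online changepoint detection (BOCD; Adams and MacKay, 2007; Fearnhead and Liu, 2007) tracks CPs through a posterior that is updated with each observation. Its best known weakness is that a misspecified model makes it report changes where there are none.

Generalised Bayesian inference is the leading remedy. Knoblauch et al. (2018) replaced the likelihood by a $\beta$-divergence loss. Altamirano, Briol and Knoblauch (2023) used diffusion score matching, which keeps the updates conjugate, and called the result $\mathcal D_m$-BOCD. Their robustness theorem bounds the influence of an outlier on the parameter posterior within one segment.

This leaves open the question that motivates such methods: does the number of spurious CPs stay bounded as the stream grows? Altamirano et al. also observe that the usual rules for the learning rate $\omega$ are not justified in CP problems. We show that these two issues are linked, and make three contributions.

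1. **Robust parameters do not give robust CPs.** Whenever the robust fit is not a stationary point of the expected log-likelihood, $\mathcal D_m$-BOCD reports linearly many spurious CPs. We find their exact asymptotic rate.
2. **There is a critical learning rate.** For a modification with the same sufficient statistics, we determine the threshold for consistency and the exact exponent of failure above it. Bounded losses can be placed below the threshold for all small contaminations at once.
3. **The standard two-parameter model is doubly critical.** Its rate of spurious CPs has an essential singularity, whose constant we compute.

Section 2 sets up the problem and reviews earlier work. Section 3 states the results and Section 4 gives examples. The proofs are in the supplementary materials.

## 2. Background

### 2.1 Bayesian online changepoint detection

A segmentation $\tau$ partitions $(0,T]$ into $N(\tau)+1$ integer intervals. With constant hazard $h$, the BOCD recursion computes the run-length marginal of the distribution

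$$\Pi_T(\tau)\propto z^{N(\tau)}\prod_{I\in\tau}B(I),\qquad z=\frac h{1-h},\tag{1}$$

where $B(I)$ is the product of the predictive scores within $I$. We study (1) without pruning.

We write $N_T$ for either of two counts. The *posterior count* is the mean of $N(\tau)$ under $\Pi_T$. The *MAP count* is its value at any maximiser of (1). We say that $N_T$ has *rate* $f(h)$, where $f$ contains an $o(1)$ term as $h\to0$, if $\liminf_TN_T/T$ and $\limsup_TN_T/T$ almost surely lie between two deterministic functions of that form.

### 2.2 Generalised Bayesian inference

Except in Proposition 3.3, the data $x_1,x_2,\dots$ are i.i.d. from a law $P$, so every CP is spurious. The law $P$ need not belong to the model. Let $d(\theta,x)$ be a loss and $q$ a prior density on $\Theta\subset\mathbb R^p$.

**Assumption 2.1.**

- $\Theta$ is compact and convex, and $q$ is positive and $C^1$.
- $d(\cdot,x)$ is $C^3$. Its first three derivatives are bounded by $M(x)$, where $\mathbb Ee^{tM(X)}<\infty$ for some $t>0$.
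- The expected loss has a unique minimiser $\theta_0$, which is interior. The matrices $H=\mathbb E\nabla^2d(\theta_0,X)$ and $J=\operatorname{Cov}\nabla d(\theta_0,X)$ are positive definite.

The generalised posterior on an interval $I$ is

$$q_I(\theta)\propto q(\theta)e^{-\omega\mathcal L_\theta(I)},\qquad \mathcal L_\theta(I)=\sum_{t\in I}\{d(\theta,x_t)-d(\theta_0,x_t)\}.$$

For natural exponential families, the score matching loss is $d_m(\theta,x)=\theta^\top\Lambda(x)\theta+2\theta^\top\nu(x)$, so truncated Gaussian priors are conjugate. We treat the weight function $m$ as fixed.

The key quantity is the constant in the *central condition* (Grünwald, 2012; van Erven et al., 2015):

$$\bar\eta=\sup\big\{\eta>0:\ \mathbb Ee^{-\eta\{d(\theta,X)-d(\theta_0,X)\}}\le1\text{ for all }\theta\in\Theta\big\}.$$

Under Assumption 2.1, $0<\bar\eta<\infty$. For a correctly specified log-likelihood, $\bar\eta=1$.

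### 2.3 Generalised Bayesian inference in BOCD

A loss can enter (1) in two ways. $\mathcal D_m$-BOCD learns with $d$ and scores with a likelihood $p_\theta$. This gives the *mixed weight*

$$B((s,t])=\prod_{j=s+1}^t\int\frac{p_\theta(x_j)}{p_{\theta_0}(x_j)}\,q_{(s,j-1]}(\theta)\,d\theta.\tag{2}$$

Scoring with $e^{-\omega d}$ instead gives the *matched weight*

$$B(I)=|I|^{-\kappa}\int e^{-\omega\mathcal L_\theta(I)}q(\theta)\,d\theta,\tag{3}$$

where $\kappa\ge0$ is an optional length penalty. All terms involving $\theta_0$ cancel from (1). Standard BOCD is (3) with $d=-\log p_\theta$, $\omega=1$ and $\kappa=0$. For $d_m$, (3) is a Gaussian integral over $\Theta$ determined by the statistics that $\mathcal D_m$-BOCD already stores.

The closest earlier guarantees concern correctly specified models. Barry and Hartigan (1992) obtain approximate recovery under suitably chosen product priors. Later consistency results include Lian (2008), Du et al. (2016) and Guha and Datta (2021). Wang et al. (2026) use a generalised posterior with a fixed number of fitted CPs. Fearnhead and Rigaill (2019) showed the importance of bounded losses in penalised segmentation, and Tang et al. (2026) study frequentist online detection under contamination. Knoblauch et al. (2018) already recognised that the run-length score needs its own protection against an isolated outlier. To our knowledge, the learning-rate threshold and the sharp rates below are new.

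We treat (1) as a disordered pinning model. Fractional moments (Derrida et al., 2009) and rare stretches (Giacomin and Toninelli, 2006) are established tools for such models. Here the disorder is attached to intervals rather than sites, and matching the bounds requires a multiscale estimate, Lemma B.2.

## 3. Methodology

### 3.1 Robust parameters do not give robust changepoints

For a locally Hölder path $f$, put

$$Y_f((s,t])=\int_s^t\frac{f(v)-f(s)}{v-s}\,dv.$$

Let $W$ be standard Brownian motion, and define the universal constant

$$c_*=\lim_{T\to\infty}\frac1T\,\mathbb E\sup_\tau\sum_{I\in\tau}\{Y_W(I)-1\},$$

where $\tau$ ranges over finite partitions of $(0,T]$ with real endpoints. We prove that $0<c_*<\infty$.

**Theorem 3.1.** *Let Assumption 2.1 hold. Suppose $\log p_\theta(x)$ is $C^2$ in $\theta$, with both derivatives bounded by a function $M'(x)$ having all moments. Put*

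$$g=\mathbb E\nabla\log p_{\theta_0}(X),\qquad\sigma^2=g^\top H^{-1}JH^{-1}g,$$

*and suppose $g\ne0$. Use the mixed weight with any $\omega>0$. Then both counts satisfy $\liminf N_T/T>0$ almost surely for every $h$, and both have rate*

$$\frac{c_*\sigma^2+o(1)}{\log^2(1/h)}.$$

The leading term depends on neither the prior nor the learning rate. The condition $g\ne0$ holds when the robust posterior declines to follow the likelihood, which is its purpose. Estimation noise then changes the score at first order, and restarts can profit from favourable noise. The effect persists for bounded data, where no single observation can pay for a CP once $h$ is small.

### 3.2 The critical learning rate

Put $a=p/2+\kappa$ and

$$\beta=\begin{cases}\tfrac12(\omega/\bar\eta-a)&\text{for the MAP count},\\[2pt]\max\{\tfrac12(\omega/\bar\eta-a),\,1-a\}&\text{for the posterior count}.\end{cases}$$

**Theorem 3.2.** *Let Assumption 2.1 hold and use the matched weight.*

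*(a) If $\beta<0$, there are $h_0,C,c>0$ such that $\sup_T\mathbb EN_T\le Ch^c$ for all $h\le h_0$.*

*(b) If $\beta>0$, then $\liminf N_T/T>0$ almost surely for every $h$, and $N_T$ has rate $h^{1/\beta+o(1)}$.*

*(c) If $\beta=0$, then $\limsup N_T/T$ decays faster than every power of $h$.*

The critical learning rate is therefore

$$\boxed{\ \omega_c=(p/2+\kappa)\,\bar\eta.\ }$$

Informally, a stream of length $L$ contains a short stretch on which a wrong parameter beats $\theta_0$ by $(\log L)/\bar\eta$. Isolating that stretch gains a factor $L^{\omega/\bar\eta}$ and costs $h^2L^{-a}$. The full posterior also needs $a>1$, because it sums over CP locations. This can always be arranged through $\kappa$.

The theorem covers standard BOCD whenever the log-likelihood satisfies Assumption 2.1. Its rate is then at most a power of $h$. In the setting of Theorem 3.1, robustifying only the parameter posterior is therefore worse, for small hazards, than not robustifying at all.

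Below the threshold, real changes are still found.

**Proposition 3.3.** *Let the stream consist of $k+1$ independent i.i.d. regimes of lengths $n_0,\dots,n_k$. Suppose their laws satisfy Assumption 2.1 and have distinct minimisers. Use the matched weight, and suppose $\beta<0$ for the smallest of their constants $\bar\eta$.*

*For each small enough $h$, there are $C,c>0$, independent of the $n_i$, such that $\mathbb EN_T\le C$. Moreover, for $1\le\rho\le\min_in_i$, with probability at least $1-C\rho^{-c}$:*

- *every true CP is within $\rho$ of a reported CP;*
- *every reported CP is within $\rho$ of a true CP or of an end of the stream.*

*The reported CPs are those of the MAP segmentation or of a posterior draw, according to the count.*

Taking $n_k=\rho$ shows that the delay does not grow with the time already spent monitoring.

### 3.3 The doubly critical point

Both terms defining $\beta$ vanish when $a=1$ and $\omega=\bar\eta$. This includes standard BOCD on Gaussian data with unknown mean and variance.

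**Theorem 3.4.** *Let Assumption 2.1 hold with $p=2$, $d=-\log p_\theta$ and $P=P_{\theta_0}$, where the densities have common support. Use the matched weight with $\omega=1$ and $\kappa=0$. Then the posterior count has rate*

$$\exp\Big\{-\frac{\pi+o(1)}{\sqrt{2\zeta h}}\Big\},\qquad\zeta=\frac{2\pi q(\theta_0)}{\sqrt{\det H}}.$$

Derrida and Retaux (2014) predicted singularities of this form for disordered depinning. Hu et al. (2020) and Chen et al. (2021) proved versions for models on trees. Our proof uses the exponential family of solutions known from that work, and derives the corresponding recursion from the data stream.

## 4. Examples

**A wrong variance.** Let $d=|x-\theta|^2/2$ and $P=N(\theta_0,\Sigma)$. The Gaussian moment generating function gives $\bar\eta=1/\|\Sigma\|$. For small $h$, the MAP segmentation of standard BOCD is consistent if $\|\Sigma\|<p/2$. If $\|\Sigma\|>p/2$, it has rate $h^{4/(2\|\Sigma\|-p)+o(1)}$.

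**Local calibration misses the threshold.** Keep this loss and let $\Theta$ be the unit ball. Take $P=(1-\varepsilon)N(0,I)+\varepsilon\delta_y$ with $\varepsilon=|y|^{-3}$. As $|y|\to\infty$, we have $H=I$ and $J\to I$, so matching the sandwich covariance suggests $\omega\approx1$. But testing the central condition at $\theta=y/|y|$ gives

$$\bar\eta\le(3+o(1))\frac{\log|y|}{|y|}.$$

No fixed learning rate protects this likelihood against all contaminations.

**Bounded losses.** Suppose $M\le\bar M$, as holds for $d_m$ with bounded $\Lambda$ and $\nu$. Let $P_0$ satisfy Assumption 2.1, and let $P=(1-\varepsilon)P_0+\varepsilon Q$ with $Q$ arbitrary. Up to an additive constant, the expected loss changes by $O(\varepsilon)$ in $C^2$. For small $\varepsilon$, the assumption persists and the excess risk is at least $c|\theta-\theta_0|^2$, uniformly in $Q$. The inequality $e^{-y}\le1-y+y^2$ for $|y|\le1$ gives

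$$\bar\eta\ge\min\{c/\bar M^2,\ 1/(\bar M\operatorname{diam}\Theta)\}.$$

One learning rate therefore puts the matched weight below the threshold for every $Q$.

For the mixed weight, let $p_\theta$ be a regular natural exponential family with statistic $\phi$, and let $P_0$ be a member at which the loss is Fisher consistent. With $Q=\delta_y$, we get $g=\varepsilon\phi(y)+O(\varepsilon)$. Thus $\sigma\asymp\varepsilon|\phi(y)|$ when $|\phi(y)|$ is large, although the parameter posterior has bounded influence.

## 5. Conclusion

The robustness of a CP posterior depends on how segments are scored and on the central condition. A bounded parameter influence function does not guarantee it. Scoring with a bounded learning loss, at a rate below $\omega_c$, does give a consistent MAP segmentation under small contaminations.

The results assume independent data, a compact parameter set and no pruning. The rates let $T\to\infty$ before $h\to0$, so they do not contradict good performance on finite streams. A bound on $N_T$ also permits temporary alarms that are later withdrawn. Consistency at the remaining boundary points $\beta=0$, and the general mixed weight with $g=0$, are left open.

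## References

- Adams and MacKay (2007). Bayesian online changepoint detection. arXiv:0710.3742.
- Altamirano, Briol and Knoblauch (2023). Robust and scalable Bayesian online changepoint detection. *ICML*.
- Barry and Hartigan (1992). Product partition models for change point problems. *Ann. Statist.*
- Chen, Dagard, Derrida, Hu, Lifshits and Shi (2021). The Derrida–Retaux conjecture on recursive models. *Ann. Probab.*
- Derrida, Giacomin, Lacoin and Toninelli (2009). Fractional moment bounds and disorder relevance for pinning models. *Comm. Math. Phys.*
- Derrida and Retaux (2014). The depinning transition in presence of disorder: a toy model. *J. Stat. Phys.*
- Du, Kao and Kou (2016). Stepwise signal extraction via marginal likelihood. *JASA*.
- van Erven, Grünwald, Mehta, Reid and Williamson (2015). Fast rates in statistical and online learning. *JMLR*.
- Fearnhead and Liu (2007). On-line inference for multiple changepoint problems. *JRSS B*.
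- Fearnhead and Rigaill (2019). Changepoint detection in the presence of outliers. *JASA*.
- Giacomin and Toninelli (2006). Smoothing effect of quenched disorder on polymer depinning transitions. *Comm. Math. Phys.*
- Grünwald (2012). The safe Bayesian. *ALT*.
- Guha and Datta (2021). On posterior consistency of Bayesian changepoint models. arXiv:2102.12938.
- Hu, Mallein and Pain (2020). An exactly solvable continuous-time Derrida–Retaux model. *Comm. Math. Phys.*
- Knoblauch, Jewson and Damoulas (2018). Doubly robust Bayesian inference for non-stationary streaming data with β-divergences. *NeurIPS*.
- Lian (2008). Posterior convergence and model estimation in Bayesian change-point problems. arXiv:0808.2700.
- Tang, Chen, Li and Yu (2026). Online change point detection under heavy-tailedness and contamination. arXiv:2606.09737.
- van der Vaart and Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.
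- Wang, Thomas and Jauch (2026). A generalized Bayesian approach to multiple changepoint analysis. arXiv:2603.25668.

# Supplementary Materials

## A. Background

Constants $c,C$ may depend on the model and on fixed auxiliary parameters. They do not depend on interval lengths or, unless stated, on $h$. We write $\|\cdot\|_k$ for the $L^k$ norm, and put

$$\delta=\theta-\theta_0,\qquad R(\theta)=\mathbb E\mathcal L_\theta(\{1\}),\qquad\lambda=\omega/\bar\eta.$$

Assumption 2.1 gives $R(\theta)\asymp|\delta|^2$. Since $e^{-y}\le1-y+y^2e^{|y|}$, for small $\eta>0$ we have

$$\mathbb Ee^{-\eta\mathcal L_\theta(I)}\le e^{-c_\eta|I||\delta|^2}.\tag{4}$$

Hence $\bar\eta>0$. Also $\bar\eta<\infty$, because $J\ne0$ makes some excess loss negative with positive probability. The supremum defining $\bar\eta$ is attained by Fatou's lemma. Hölder's inequality then extends (4) to all $0<\eta<\bar\eta$.

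For $\ell=|I|$, define

$$u(I)=-\bar\eta\min_\theta\mathcal L_\theta(I),\qquad \xi(I)=1+\ell^{-1/2}\max_{j=1,2}\sup_\theta\|\nabla^j\mathcal L_\theta(I)-\ell\nabla^jR(\theta)\|.$$

The function $u$ is nonnegative and subadditive.

**Lemma A.1.** *Uniformly in $I$, with $B$ the matched weight:*

*(i) $\mathbb P(\xi>t)\le Ce^{-ct}$.*

*(ii) $\mathcal L_\theta\ge c\ell|\delta|^2-C\xi^2$. Thus $u\le C\xi^2$, and minimisers satisfy $|\delta|\le C\xi/\sqrt\ell$.*

*(iii) $c\xi^{-p}\le\ell^ae^{-\lambda u}B\le C\xi^p$.*

*(iv) $\mathbb Ee^{\gamma u}\le C$ for $\gamma<1$. Also $\mathbb EB^\gamma\le C\ell^{-a\gamma}$ for $0<\gamma<1/\lambda$.*

*Proof.* By Bernstein's inequality, the centred and normalised derivative processes have values of sub-exponential norm at most $C$, and increments of norm at most $C|\theta-\theta'|$. Chaining over the bounded set $\Theta$ bounds the same norm of their supremum (van der Vaart and Wellner, 1996, Corollary 2.2.5). This is (i).

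Convexity of $\Theta$ gives

$$|\mathcal L_\theta-\ell R(\theta)|\le\xi\sqrt\ell|\delta|,\qquad|\nabla\mathcal L_\theta|\le C\ell|\delta|+\xi\sqrt\ell,\tag{5}$$

which implies (ii).

For the upper bound in (iii), bound $e^{-\omega\mathcal L_\theta}$ by $e^{\lambda u}$ on $|\delta|\le C\xi/\sqrt\ell$, and by $e^{-c\ell|\delta|^2}$ elsewhere. For the lower bound, (5) shows that $\mathcal L_\theta$ is within $C$ of its minimum within distance $1/(\xi\sqrt\ell)$ of a minimiser. A fixed fraction of this ball lies in $\Theta$.

For (iv), take a maximal $(\varepsilon/\sqrt\ell)$-separated set $\{\theta_j\}\subset\Theta$. By (5),

$$e^{\gamma u}\le\sum_j\exp\{-\gamma\bar\eta\mathcal L_{\theta_j}+C\varepsilon(\sqrt\ell|\delta_j|+\xi)\},$$

with $C$ independent of $\varepsilon\le1$. For small $\varepsilon$, Hölder's inequality, (4) and (i) bound the mean of term $j$ by $Ce^{-c\ell|\delta_j|^2}$. These bounds have a uniformly bounded sum. The second assertion follows from (iii) and Hölder's inequality. ∎

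Let $Z_T(z)$ be the sum of the weights in (1) when studying the posterior count, and their maximum when studying the MAP count.

**Lemma A.2.** *For either weight and count, the free energy*

$$F(z)=\lim_TT^{-1}\log Z_T=\sup_LL^{-1}\mathbb E\log(zZ_L)$$

*exists almost surely and in mean. For $z'<z<z''$, almost surely,*

$$\frac{F(z)-F(z')}{\log(z/z')}\le\liminf_T\frac{N_T}T\le\limsup_T\frac{N_T}T\le\frac{F(z'')-F(z)}{\log(z''/z)}.\tag{6}$$

*Proof.* Concatenating segmentations shows that $\log(zZ)$ is superadditive. It is integrable with mean $O(T)$, so Kingman's theorem applies. The function $\log Z_T$ is convex in $\log z$ and has $N_T$ as a subgradient, which gives (6). ∎

The function $F$ is nondecreasing. If $F(z)>0$ for small $z$ and $F(0+)=0$, then (6) gives a positive rate for every $h$. For the matched weight, Lemma A.1(iii) also gives $F\ge0$.

## B. Theoretical Results

### B.1 Proof of Theorem 3.1

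**Step 1: expanding the weight.** Let $U$ be the linearly interpolated random walk with increments $-g^\top H^{-1}\nabla d(\theta_0,x_t)$. These have mean zero and variance $\sigma^2$. We claim that, for every $k$,

$$\|\log B(I)-Y_U(I)\|_k\le C_k\log(2|I|).\tag{7}$$

Let $\langle\cdot\rangle$ denote posterior expectation after $j\ge1$ observations of a segment. By Lemma A.1, the posterior density is at most

$$C\xi^pj^{p/2}\min\{1,e^{C\xi^2-cj|\delta|^2}\}.$$

Therefore

$$\big\langle|\delta|^2e^{\sqrt j|\delta|/\xi}\big\rangle\le C\xi^C/j.\tag{8}$$

Take a smooth cutoff $\chi$, compactly supported inside $\Theta$ and equal to one near $\theta_0$. Integration by parts gives $\omega\langle\chi\nabla\mathcal L\rangle=\langle\nabla(\chi q)/q\rangle=O(1)$. We also have

$$|(1-\chi)\nabla\mathcal L_\theta|\le Cj\xi|\delta|^2,\qquad|\nabla\mathcal L_\theta-\nabla\mathcal L_{\theta_0}-jH\delta|\le\xi\sqrt j|\delta|+Cj|\delta|^2.$$

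Together with (8), these give

$$\big|\langle\delta\rangle+H^{-1}\nabla\mathcal L_{\theta_0}/j\big|\le C\xi^C/j.\tag{9}$$

For the next observation $x$, put $f(\theta)=\log(p_\theta(x)/p_{\theta_0}(x))$ and $v=\nabla f(\theta_0)$. Then

$$0\le\log\langle e^f\rangle-\langle f\rangle\le\langle f^2e^{|f|}\rangle.$$

When $M'\xi\le\sqrt j$, apply (8). Otherwise use $|f|\le CM'$ and $1\le(M'\xi)^2/j$. In both cases,

$$\big|\log\langle e^f\rangle-\langle\delta\rangle^\top v\big|\le C(1+M')^3\xi^C/j.$$

The terms $\langle\delta\rangle^\top(v-g)$ are martingale differences with $L^k$ norm $O(j^{-1/2})$. By Burkholder's inequality, their sum has norm $O(\sqrt{\log(2|I|)})$. By (9), $\langle\delta\rangle^\top g$ differs by $O(1/j)$ in $L^k$ from the corresponding unit piece of the integral $Y_U$. The first observation contributes $O(1)$. Summing proves (7).

**Step 2: a maximal inequality.** For a random function $A$ on intervals, define

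$$\Phi(A,\Gamma)=\limsup_T\frac1T\,\mathbb E\max_\tau\sum_{I\in\tau}\{A(I)-\Gamma\}.$$

This is jointly subadditive in $(A,\Gamma)$. For dyadic $n$, let $A^*_{n,j}$ be the supremum of $|A(I)|$ over $I\subset(jn,(j+2)n]$ with $|I|\le n$. We claim that

$$\sup_j\|A^*_{n,j}\|_4\le b_1n^{1/2}+b_2n^{1/3}\ \text{ for all }n\quad\Longrightarrow\quad\Phi(\pm A,\Gamma)\le C\Big(\frac{b_1^2}\Gamma+\frac{b_2^3}{\Gamma^2}\Big),\tag{10}$$

with $C$ universal.

A partition has at most two intervals with length in $(n/2,n]$ and left endpoint in $[jn,(j+1)n)$. Moreover,

$$\mathbb E(A^*-\Gamma)_+\le\psi(\|A^*\|_4),\qquad\psi(y)=\min(y,y^4/\Gamma^3).$$

Hence $\Phi\le C\sum_nn^{-1}\{\psi(2b_1n^{1/2})+\psi(2b_2n^{1/3})\}$. Summing the geometric series on either side of the point where each argument equals $\Gamma$ proves (10). The same proof covers real endpoints, using all integer powers of two.

Suppose the oscillation of a path $f$ on every interval of length $2r$ has $L^4$ norm at most $\varphi(r)$. Splitting the integral $Y_f$ into dyadic lags gives

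$$\|(Y_f)^*_{n,j}\|_4\le C\sum_{r=n,n/2,\dots}(n/r)^{1/4}\varphi(r).\tag{11}$$

**Step 3: the Brownian problem.** The limit $c_*$ exists by superadditivity. It is finite by (10) and (11) with $\varphi(r)=C\sqrt r$.

We have $Y_W((s,t])=\int_s^t\log\frac{t-s}{v-s}\,dW_v$. Splitting $(0,2T]$ at $T$ therefore changes the sum of the $Y_W$ by a nondegenerate centred Gaussian with variance proportional to $T$. The better of these two partitions has expected penalised value at least $c\sqrt T-2$. Thus $c_*>0$.

Let $c(\mu)\le c_*$ be the corresponding constant for endpoints in $\mu\mathbb Z$. For each fixed $T$, superadditivity, continuity of $Y_W$ and Fatou's lemma show that $\liminf_{\mu\to0}c(\mu)$ is at least the expected optimum on $(0,T]$, divided by $T$. Hence $c(\mu)\to c_*$. For integer endpoints, Brownian scaling gives

$$\Phi(\sigma Y_W,\Gamma)=\frac{\sigma^2c(\sigma^2/\Gamma^2)}\Gamma=\frac{c_*\sigma^2+o(1)}\Gamma.\tag{12}$$

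**Step 4: coupling.** Fix $\varepsilon>0$. By Donsker's theorem and uniform integrability, for large $b$ we can couple $U$ and $W$ so that

$$\Big\|\sup_{t\le b}|U_t-\sigma W_t|\Big\|_4\le\varepsilon\sqrt b.$$

Repeat this coupling independently on consecutive blocks of length $b$. For $f=U-\sigma W$, we may always take $\varphi(r)=C\sqrt r$. Its block increments are independent and centred, so Doob's inequality permits $\varphi(r)=C\varepsilon\sqrt r$ for $r\ge b$. Here $C$ is independent of $\varepsilon$.

The bound (11) becomes $C\varepsilon\sqrt n+C(nb)^{1/4}$. By (7) with $k=8$, the largest expansion error among the $O(n^2)$ intervals in a window has norm $O(n^{1/3})$. Applying (10) to $A=\log B-\sigma Y_W$ gives

$$\Phi(\pm A,\varepsilon\Gamma)\le(C\varepsilon+o(1))/\Gamma.$$

Subadditivity of $\Phi$, (12) and $\varepsilon\to0$ yield $\Phi(\log B,\Gamma)=(c_*\sigma^2+o(1))/\Gamma$.

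With $\Gamma=\log(1/z)$, this is the MAP free energy. The sum of the weights at $z$ is at least their maximum, and at most $(1+z^\varepsilon)^T$ times their maximum at $z^{1-\varepsilon}$. The posterior free energy therefore has the same asymptotics. Apply (6) with $z'=z^{1+\varepsilon}$ and $z''=z^{1-\varepsilon}$, and let $\varepsilon\to0$. ∎

### B.2 Finite windows and a multiscale estimate

From now on $B$ is the matched weight. Let $S$ be a large integer and $L=\lfloor e^S\rfloor$, and suppose $0\le\log(1/z)=O(S)$.

Call an event *likely* if its complement has probability $O(L^{-2})$. Since $|\log Z_L|\le C\sum_{t\le L}(1+M(x_t))$, such complements contribute $O(1)$ to $\mathbb E\log Z_L$ by Cauchy–Schwarz.

Let $\mathcal G(D)$ be the event that $\xi(I)\le S^2$ for all $I\subset D$. For $|D|\le L$, it fails with probability at most $e^{-cS^2}$. Write $\mathcal G=\mathcal G((0,L])$.

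A *chain* is a sequence of adjacent intervals. Define

$$\mathcal W_k=\sum_{\substack{\text{chains }I_1,\dots,I_k\\\text{in }(0,L]}}z^k\prod_jB(I_j),\qquad V(D)=\sum_{k\ge0}\ \sum_{t_0<\dots<t_k\in D}z^{k+1}\prod_{j=1}^kB((t_{j-1},t_j]),$$

with $\mathcal W_0=1$. For the MAP count, replace these sums by maxima.

**Lemma B.1.**

*(i) If $\mathcal W_K\le1/2$ is likely for some $K\le S^2$, then $F\le CS^6/L$.*

*(ii) If it is likely that $(0,L-1]$ contains $S^2$ disjoint blocks with $V(D)\ge L^aS^{2p+1}$, then $F\ge1/L$.*

*Proof.* (i) Cut a segmentation of $(0,nL]$ at the multiples of $L$. This map is at most $2^n$-to-one. If $I$ is cut into pieces $I_j$, then

$$B(I)\le e^{\lambda u(I)}\le\prod_je^{\lambda u(I_j)}\le\prod_jCL^a\xi(I_j)^pB(I_j).$$

Each block contains at most two such pieces, and $z\le1$. Hence $F\le(\mathbb E\log Z_L+CS)/L$.

Grouping segments into chains of length $K$ gives

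$$zZ_L\le\sum_{i\ge0}\mathcal W_K^i\sum_{k<K}\mathcal W_k.$$

On $\mathcal G$, every $B(I)\le e^{CS^4}$. It is therefore likely that $\log Z_L\le CS^6$.

(ii) Place CPs in all $S^2$ blocks. On $\mathcal G$, each of the $S^2+1$ remaining segments has weight at least $cL^{-a}S^{-2p}$. Thus $\log Z_L\ge S^2$ is likely. It follows that $\mathbb E\log(zZ_L)\ge1$, and Lemma A.2 applies. ∎

The *level* of $I$ is $\lfloor\log|I|\rfloor$. For a chain with levels $s_j$ and a nonempty index set $\mathcal J=\{j_1<\dots<j_m\}$, put

$$\operatorname{ent}_y(\mathcal J)=y+\sum_{i<m}\max_{j_i\le j\le j_{i+1}}s_j-\sum_{i\le m}s_{j_i}.$$

Up to lower-order terms, this is the logarithm of the number of essentially different placements of the selected intervals in a window of length $e^y$.

**Lemma B.2.** *Fix $0<\gamma<1$ and put $r=25\log S$. There is a likely event $\mathcal E\subset\mathcal G$ on which*

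$$\sum_{j\in\mathcal J}\{\gamma u(I_j)-r\}\le\operatorname{ent}_S(\mathcal J)+2S\tag{13}$$

*for every chain of at most $S^2$ intervals in $(0,L]$ and every $\mathcal J$.*

*Proof.* Round the endpoints of a level-$s$ interval $I$ inwards to multiples of $\lceil e^sS^{-10}\rceil$, obtaining $\bar I$. Each discarded piece has length at most $|I|S^{-10}$. On $\mathcal G$, a minimiser for $I$ has $|\delta|\le CS^2/\sqrt{|I|}$. By (5), each discarded piece has excess loss at least $-C/S$ there. Thus $u(I)\le u(\bar I)+1$.

Fix $m$, the selected levels and the intervening maxima $y_i$. There are at most $(S+1)^{2m}$ choices. The first rounded interval has at most $CS^{20}e^{S-s_{j_1}}$ possible positions and lengths. Each subsequent one lies within $S^2e^{y_i+1}$ of the preceding left endpoint, so it has at most $CS^{22}e^{y_i-s_{j_{i+1}}}$ choices. There are therefore at most $(CS^{22})^me^{\operatorname{ent}_S}$ tuples.

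The intervals in a tuple are disjoint. By independence and Lemma A.1(iv),

$$\mathbb P\Big(\gamma\sum u(\bar I)>m(r-1)+\operatorname{ent}_S+2S\Big)\le C^me^{-mr-\operatorname{ent}_S-2S}.$$

The total failure probability on $\mathcal G$ is at most $e^{-2S}\sum_{m\ge1}(C/S)^m$. ∎

### B.3 Proof of Theorem 3.2

**Part (a).** Choose $\gamma\in(1/a,1/\lambda)$, with $\gamma\le1$ for the posterior count. Put $\alpha=a\gamma>1$. For either count, $Z_T^\gamma$ is at most the sum of the $\gamma$-th powers of the weights.

Let $Z_T'$ be $Z_T$ restricted to segmentations with at least one CP. Among $k$ segments, one has length at least $T/k$. Lemma A.1(iv) and $\sum\ell^{-\alpha}<\infty$ give, for small $z$,

$$\mathbb E(Z_T')^\gamma\le\sum_{k\ge2}z^{\gamma(k-1)}C^kk(k/T)^\alpha\le Cz^\gamma T^{-\alpha}.\tag{14}$$

Put $B_T=B((0,T])$. Since $B_T\ge cT^{-a}\xi^{-p}$, Cauchy–Schwarz gives $\mathbb E(Z_T'/B_T)^{\gamma/2}\le Cz^{\gamma/2}$. By convexity,

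$$N_T\le\log\frac{Z_T(ez)}{Z_T(z)}\le\log\Big(1+\frac{Z_T'(ez)}{B_T}\Big).$$

Taking expectations proves (a).

For (b) and (c), we bound $F$ from both sides.

**Lower bound when $a<1$.** For the posterior count, $V(D)\ge z|D|$. Divide $(0,L-1]$ into $S^2$ nearly equal blocks. Lemma B.1(ii) applies once $zL^{1-a}\ge2S^{2p+3}$. Hence $F\ge z^{1/(1-a)+o(1)}$.

**Lower bound when $\lambda>a$.** Take $\eta\in(\bar\eta,\omega/a)$. For some $\theta$, the variable $Y=-\mathcal L_\theta(\{1\})$ has $\mathbb Ee^{\eta Y}>1$. By Legendre duality, its Cramér transform $\mathcal I$ satisfies $\mathcal I(y)<\eta y$ for some $y>0$. Cramér's theorem gives

$$\mathbb P(-\mathcal L_\theta(I)\ge ny)\ge e^{-\eta yn}$$

for all large $n=|I|$.

Take $n=\lfloor(S-5\log S)/(\eta y)\rfloor$. There are at least $cL/S$ disjoint blocks of length $n+1$. The last $n$ observations of each realise this event independently, with probability at least $S^5e^{-S}$. By Chernoff's bound, it is likely that $S^2$ blocks succeed.

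On $\mathcal G$, a successful block has

$$V(D)\ge z^2B(I)\ge z^2L^{\omega/\eta}S^{-C}.$$

Lemma B.1(ii), followed by $\eta\downarrow\bar\eta$, gives $F\ge z^{2/(\lambda-a)+o(1)}$ for both counts.

**Upper bound.** Take $K=S$ and apply (13) to a whole chain. On $\mathcal E$,

$$\gamma\sum_ju(I_j)\le3S+Kr+\sum_{j<K}(s_j-s_{j+1})_+.\tag{15}$$

For the posterior count, put $\mu=(\lambda/\gamma-1)_+$. On $\mathcal G$,

$$B(I_j)\le CS^{2p}e^{-as_j}e^{\gamma u(I_j)}e^{\mu\gamma u(I_j)}.$$

Bound the product of the last factors by (15), and integrate the factors $e^{\gamma u(I_j)}$ using independence. At most $L\prod_je^{s_j+1}$ chains have given levels, so

$$\mathbb E[\mathcal W_K;\mathcal E]\le L^C(zS^C)^K\max_{s\in[0,S]^K}\exp\Big\{(1-a)\sum_js_j+\mu\sum_{j<K}(s_j-s_{j+1})_+\Big\}.$$

For the MAP count, (15) directly gives the same bound with $(1-a,\mu)$ replaced by $(-a,\lambda/\gamma)$.

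The exponent is convex, so it is maximised on $\{0,S\}^K$. A sequence with $k$ entries equal to $S$ has at most $\min(k,K-k)$ descents. The maximum exponent, divided by $SK$, is thus at most

$$\max\{0,\,1-a,\,(1-a+\mu)/2\}\quad\text{or}\quad\max\{0,\,(\lambda/\gamma-a)/2\},$$

respectively. Each tends to $\beta_+$ as $\gamma\uparrow1$.

Choose $\gamma$ to make this quantity at most $\beta_++\varepsilon$, and take $S=\lfloor\log(1/z)/(\beta_++2\varepsilon)\rfloor$. Then $\mathbb E[\mathcal W_K;\mathcal E]\le L^{-2}$ for small $z$. Markov's inequality and Lemma B.1(i) give

$$F\le z^{1/(\beta_++2\varepsilon)+o(1)}.$$

Thus $F=z^{1/\beta+o(1)}$ if $\beta>0$, and $F$ decays faster than every power if $\beta=0$. Apply (6) with $z'=z^2$ and $z''=2z$. ∎

### B.4 Proof of Proposition 3.3

Centre each observation's loss at the minimiser $\theta_i$ of its own regime. Choose $\gamma$ and $\alpha$ as in part (a) above. For an interval $I$, let $\ell_i$ be the lengths of its intersections with the regimes, and put $b(I)=|I|-\max_i\ell_i$.

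Apply Lemma A.1(iii) to the largest piece, and bound the other integrands by their maxima. This shows that $|I|^aB(I)$ has a uniformly bounded moment of some order greater than $\gamma$.

If $i_*$ indexes the largest piece, distinctness of the minimisers gives

$$\sum_i\ell_i|\theta-\theta_i|^2\ge\tfrac12\ell_{i_*}|\theta-\theta_{i_*}|^2+c\,b(I).$$

Lemma A.1(ii) therefore gives $|I|^aB(I)\le C\exp\{C\sum_i\xi_i^2-c\,b(I)\}$. The exponent exceeds $-c\,b(I)/2$ with probability at most $Ce^{-c'\sqrt{b(I)}}$. By Hölder's inequality, and after reducing $c$ to absorb powers of $b(I)$,

$$\mathbb EB(I)^\gamma\le Ce^{-c\sqrt{b(I)}}\prod_{i:\ell_i>0}\ell_i^{-\alpha}.$$

Cutting a segmentation at the true CPs is at most $2^k$-to-one. Within a regime of length $n$, the sum of these moment bounds is at most $Cn^{-\alpha}$, as in (14). Hence $\mathbb EZ_T^\gamma\le C\prod_in_i^{-\alpha}$.

If a true CP has no reported CP within $\rho$, some segment has $b(I)\ge\rho$. Restricting to such segmentations gains a factor $e^{-c\sqrt\rho}$. Restricting to a CP farther than $\rho$ from all regime boundaries gains a factor $C\rho^{1-\alpha}$, because

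$$\sum_{\rho<t<n-\rho}t^{-\alpha}(n-t)^{-\alpha}\le C\rho^{1-\alpha}n^{-\alpha}.$$

The true segmentation has weight at least $cz^k\prod_in_i^{-a}\xi_i^{-p}$. By Cauchy–Schwarz, the ratio of the restricted $Z_T$ to this weight has $(\gamma/2)$-th moment at most $C_h\rho^{(1-\alpha)/2}$. This bounds the failure probability for either kind of reported segmentation. The unrestricted bound at $ez$, together with $N_T\le\log\{Z_T(ez)/Z_T(z)\}$, gives $\mathbb EN_T\le C_h$. ∎

### B.5 Proof of Theorem 3.4

Here $a=\lambda=1$. Applying (6) with $z'=z/2$ and $z''=(1+\varepsilon)z$, it suffices to prove

$$\log F(z)=-\frac{\pi+o(1)}{\sqrt{2\zeta z}}.\tag{16}$$

Let $B^\circ(I)$ be the integral (3) restricted to $|\delta|\le S/\sqrt\ell$, where $\ell=|I|$.

**Lemma B.3.** *For all $v\ge0$, $\ell\,\mathbb E[B;u\le v]\le C(v+1)$. As $S\to\infty$, uniformly over $\ell\ge S^{10}$ and $\log S\le v\le4S$,*

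$$\ell\,\mathbb E[B;u\le v]\le(\zeta+o(1))v,\qquad\mathbb E[(\ell B^\circ)\wedge e^v]\ge(\zeta-o(1))v.$$

*Proof.* For an event $A$ determined by $I$, we have $\mathbb E[B;A]=\int P_\theta(A)q(\theta)\,d\theta$. By (4),

$$P_\theta(u\le v)\le P_\theta(-\mathcal L_\theta\le v)\le e^{v/2-c\ell|\delta|^2}.$$

This gives the first claim. It also shows that the region $\ell|\delta|^2\ge Cv$ contributes only $O(1/\ell)$.

In the remaining region, $\delta\to0$ uniformly. Differentiating $\mathbb Ee^{-\mathcal L_\theta}=1$ gives $J=H$. Under $P_\theta$, the variable $-\mathcal L_\theta$ therefore has mean $(1+o(1))\ell\delta^\top H\delta/2$ and variance $O(v)$. For $t\asymp v$, the ellipse $\ell\delta^\top H\delta/2\le t$ has prior mass $(\zeta+o(1))t/\ell$. Outside the ellipse with $t=(1+\varepsilon)v$, Chebyshev's inequality gives $P_\theta(u\le v)=O(1/v)$. This proves the upper bound.

Inside the ellipse with $t=(1-2\varepsilon)v$,

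$$P_\theta(\ell B^\circ>e^v)\le P_\theta(-\mathcal L_\theta>(1-\varepsilon)v)+e^{(1-\varepsilon)v}\mathbb P(\ell B>e^v)=o(1),$$

by Chebyshev's inequality and Lemma A.1(iv). Integrating the complementary probability over this ellipse proves the lower bound. ∎

#### Upper bound in (16)

Fix a small $\varepsilon>0$, and put

$$z'=(1+\varepsilon)z,\qquad\zeta'=(1+\varepsilon)\zeta,\qquad S=\big\lfloor(1-\varepsilon)\pi/\sqrt{2\zeta'z'}\big\rfloor.$$

Use Lemma B.2 with $1/\gamma<1+\varepsilon$. Give each interval the mark $\hat u=\lfloor(\gamma u-r)_+\rfloor$. On $\mathcal E$, all marks are at most $3S$.

Consider a chain $\mathcal C$ whose levels are at most $y$. Deleting its level-$y$ intervals leaves possibly empty subchains $\mathcal C_0,\dots,\mathcal C_m$. With value zero on the empty chain, define

$$X_y(\mathcal C)=\sum_i(X_{y-1}(\mathcal C_i)-1)_++\sum_{I\text{ of level }y}\hat u(I).$$

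If $X_y>0$, then $X_y=\sum_{\mathcal J}\hat u-\operatorname{ent}_y(\mathcal J)$ for some set $\mathcal J$ of positively marked intervals. To prove this inductively, take the sets for subchains with $X_{y-1}>1$, together with the positively marked level-$y$ singletons. The maximum level between consecutive groups is $y$, so $\operatorname{ent}_y$ adds over groups. It vanishes on those singletons and equals $\operatorname{ent}_{y-1}+1$ on the other groups. Consequently, on $\mathcal E$, every chain in Lemma B.2 has $X_S\le2S$.

Define measures on the nonnegative integers, discarding outcomes with any mark above $3S$:

$$\nu_y(v)=\sum_{\ell\text{ of level }y}\mathbb E[B((0,\ell]);\hat u=v],\qquad\mu_y(v)=\sum_{\mathcal C}z'^{\,|\mathcal C|+1}\mathbb E\Big[\prod_{I\in\mathcal C}B(I);X_y=v\Big].$$

The second sum is over all chains starting at zero with levels at most $y$, and $|\mathcal C|$ counts their intervals. Thus $\mu_{-1}$ is a mass $z'$ at zero. If $\mu^-$ is the image of $\mu_{y-1}$ under $v\mapsto(v-1)_+$, independence gives

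$$\mu_y=\sum_{m\ge0}(\mu^-)^{*(m+1)}*\nu_y^{*m}.\tag{17}$$

Lemma B.3 gives $\nu_y[0,v]\le\zeta_y(v+1+r)$, where $\zeta_y=\zeta'$ for $y\ge r$ and $\zeta_y=C$ otherwise.

Suppose $\mu_{y-1}[0,v]\le A(1+b)^v$ for all $v$, and put $\tilde A=A(1+b)$. Convolution preserves the pointwise order of cumulative masses. We may therefore replace $\mu^-$ and $\nu_y$ in (17) by measures with generating functions

$$\frac{\tilde A(1-t)}{1-(1+b)t}\qquad\text{and}\qquad\zeta_y\Big(r+\frac1{1-t}\Big).$$

Summing the geometric series gives $\mu_y[0,v]\le A'(1+b')^v$, where

$$A'=\frac{\tilde A}{1-\zeta_y(1+r)\tilde A},\qquad b'=\frac{b+\zeta_y\tilde A}{1-\zeta_y(1+r)\tilde A},$$

provided the denominator is positive.

Set $A=z'\mathsf a$ and $b=\sqrt{z'}\,\mathsf b$. While $\mathsf a,\mathsf b$ stay bounded, this is an Euler scheme with step $\sqrt{z'}$ and local error $O(z\log(1/z))$ for

$$\dot{\mathsf a}=\mathsf a\mathsf b,\qquad\dot{\mathsf b}=\zeta'\mathsf a,\qquad(\mathsf a,\mathsf b)(0)=(1,0).$$

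The first $\lceil r\rceil$ steps have a different coefficient, but change the state by only $o(1)$. The solution is

$$\mathsf a(t)=\sec^2\big(t\sqrt{\zeta'/2}\big),\qquad\mathsf b(t)=\sqrt{2\zeta'}\tan\big(t\sqrt{\zeta'/2}\big).$$

It is finite before time $\pi/\sqrt{2\zeta'}$. Gronwall's inequality therefore gives $A=O(z)$ and $b=O(1/S)$ through level $S$. In particular, the denominators stay positive and $\mu_S[0,2S]=O(z)$.

For $K=S^2$, it follows that

$$\mathbb E[\mathcal W_K;\mathcal E]\le L(1+\varepsilon)^{-K}\mu_S[0,2S]/z'\le L^{-2}.$$

Lemma B.1(i) and $\varepsilon\to0$ prove the upper bound.

#### Lower bound in (16)

Fix $0<\varepsilon<1/10$, and put

$$S=\big\lceil(1+3\varepsilon)\pi/\sqrt{2\zeta z}\big\rceil,\qquad\Delta=\lceil S^{1/4}\rceil,\qquad m=\lceil e^\Delta\rceil.$$

Define $w(D)=V(D)1_{\mathcal G(D)}/|D|$, and let $\Psi_j(v)=\mathbb E[w(D)\wedge e^v]$ for $|D|=m^j$.

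**Lemma B.4.** *Let $m^{j+1}\le L$, $z/2\le A\le S^{-3/2}$, $0\le b\le S^{-1/2}$ and $v_0\le2S$. Suppose $\Psi_j(v)\ge Ae^{bv}$ for integers $0\le v\le v_0$. Then, for integers $0\le v\le v_0-\Delta$,*

$$\Psi_{j+1}(v)\ge(1-C/S)A\exp\big\{(1-\varepsilon)b\Delta+(b+(1-\varepsilon)\zeta\Delta A)v\big\}.\tag{18}$$

*Proof.* Split $D$ into equal blocks $D_1,\dots,D_m$, and write $w_i=w(D_i)$. For $k-i>S^{10}$, let $I_{ik}$ be the union of the blocks strictly between $D_i$ and $D_k$. Put $y_{ik}=|I_{ik}|B^\circ(I_{ik})$. For each pair, $w_i$, $w_k$ and $y_{ik}$ are independent.

On $\mathcal G(D)$, any segment joining a CP in $D_i$ to one in $D_k$ has weight at least $(1-o(1))B^\circ(I_{ik})$. Indeed, (5) bounds the loss of its end pieces by $O(S^{-2})$ on the ball defining $B^\circ$. Keeping configurations that occupy one or two blocks gives, on $\mathcal G(D)$,

$$w(D)\ge\frac1m\sum_iw_i+\frac{1-o(1)}m\sum_{k-i>S^{10}}\frac{w_iw_ky_{ik}}{k-i-1}.\tag{19}$$

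The coefficients of the second sum total $(1+o(1))\Delta$.

Truncate $w_i$ in the first sum at $e^{v+\lceil(1-\varepsilon)\Delta\rceil}$, and call the resulting average $Y_1$. Its independent summands are at most $e^v/S$. Hence

$$\mathbb EY_1\ge Ae^{bv+(1-\varepsilon)b\Delta},\qquad\operatorname{Var}Y_1\le e^v\mathbb EY_1/S.$$

For the second sum, decompose a nonnegative variable $y$ into layers $y^{(0)}=y\wedge1$ and $y^{(t)}=y\wedge e^t-y\wedge e^{t-1}$ for integers $t\ge1$. Replace $w_iw_ky_{ik}$ by the smaller variable

$$T_{ik}=\sum_{t_1+t_2+t_3\le v-\Delta}w_i^{(t_1)}w_k^{(t_2)}y_{ik}^{(t_3)}\le CS^3e^{v-\Delta}.$$

The cumulative means of the three sequences of layers are at least $Ae^{bt}$, $Ae^{bt}$ and $(\zeta-o(1))(t+1-\Delta)_+$. The last bound is from Lemma B.3. Convolving gives

$$\mathbb ET_{ik}\ge(\zeta-o(1))A^2(v-2\Delta)_+e^{b(v-2\Delta)}.$$

The resulting second term $Y_2$ of (19) is at most $e^v/S$, so $\operatorname{Var}Y_2\le e^v\mathbb EY_2/S$.

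Put $Y=Y_1+Y_2$. Since $b\Delta=o(1)$,

$$\mathbb EY\ge Ae^{bv+(1-\varepsilon)b\Delta}\{1+(\zeta-o(1))\Delta A(v-2\Delta)\}.$$

Now $\Delta^2A=O(1/S)$ and $\Delta Av=o(1)$. Thus $\mathbb EY\ge\mu$, where $\mu\le e^v/S$ has the form of the right side of (18).

Scale $Y$ down to a variable $Y'$ with mean $\mu$. The variance bounds give $\mathbb EY'^2\le3e^v\mu/S$, and so

$$\mathbb E[Y'\wedge e^v]\ge\mu-e^{-v}\mathbb EY'^2\ge(1-3/S)\mu.$$

Failure of $\mathcal G(D)$ costs at most $e^{2S-cS^2}\le\mu/S$. ∎

Starting from $b_0=0$, define

$$A_j=(1-C_1/S)^{j+1}\Big(z+\frac{b_j^2}{2\zeta}\Big),\qquad b_{j+1}=b_j+(1-\varepsilon)\zeta\Delta A_j,$$

where $C_1$ is a large constant. We have $\Psi_0(v)=z\,\mathbb P(\mathcal G(\{1\}))\ge A_0$.

While $b_j<S^{-4/5}$ and $j\Delta\le(1-\varepsilon)S$, the size conditions of Lemma B.4 hold. Moreover,

$$\frac{z+b_{j+1}^2/(2\zeta)}{z+b_j^2/(2\zeta)}\le1+(1-\varepsilon)b_j\Delta+O(1/S).$$

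For $C_1$ large enough, induction using (18) gives $\Psi_j(v)\ge A_je^{b_jv}$ for $v\le2S-j\Delta$.

Each step increases $\int_0^{b_j}db/(\zeta z+b^2/2)$ by $(1-\varepsilon-o(1))\Delta$. But

$$\int_0^\infty\frac{db}{\zeta z+b^2/2}=\frac\pi{\sqrt{2\zeta z}}.$$

Hence $b_j\ge S^{-4/5}$ at some step with $j\Delta\le(1-\varepsilon)S$. At that step, taking $v=\lceil S^{9/10}\rceil$ gives

$$\Psi_j(v)\ge(z/2)e^{S^{1/10}}\ge S^9.$$

Finally, divide $(0,L-1]$ into $S^2$ nearly equal blocks. Each contains at least $e^{\varepsilon S/2}$ disjoint sub-blocks of length $m^j$. By Hoeffding's inequality, it is likely that the average of $w\wedge e^v$ over the sub-blocks of every block is at least $S^9/2$. Since $V$ is at least the sum of its values on disjoint sub-blocks, every block then has $V(D)\ge LS^5$.

Lemma B.1(ii) gives $F\ge e^{-S}$. Letting $\varepsilon\to0$ proves (16) and the theorem. ∎
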